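# Hadamard Sweeps: Optimal Query–Space Trade-offs for the Shapley Value and Other Semi-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu and Low (2026) approximate the commonly used semi-values of $n$ players to Euclidean error $\epsilon$, with probability $1-\delta$, from $O(nL/\epsilon^2)$ utility queries and $\Theta(n)$ words of memory, where $L=\lceil\log\frac2\delta\rceil$. We obtain the same query complexity with $O(\lceil\frac nL\rceil\log\frac L\epsilon+\log n)$ bits. For constant $\epsilon$ and $\delta=1/n$, this is $o(1)$ bits per player. The result is one point of a query–space trade-off that holds for every semi-value.

We also prove that any algorithm with $M$ bits of memory needs $\Omega(\frac{n^2}{\epsilon^2(M+\log n)})$ queries, even if it is adaptive and prints its estimates in any order. A second algorithm matches this bound up to a constant factor for $\log^2n\lesssim M\le\epsilon^2n$. In that range and at constant confidence, the query complexity of the Shapley value, Beta Shapley values and weighted Banzhaf values is therefore $\Theta(\frac{n^2}{\epsilon^2M})$.

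## 1 Introduction

Semi-values (Dubey et al., 1981) are a standard way of attributing the behavior of a model to its features or training points. Given a utility function $U\colon2^{[n]}\to\mathbb R$ with $n\ge2$ and a Borel probability measure $\mu$ on $[0,1]$, player $i$ receives

$$
\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|+1}\,[U(S\cup\{i\})-U(S)],\qquad p_s=\int_0^1t^{s-1}(1-t)^{n-s}\,\mathrm d\mu(t).\tag{1}
$$

The uniform measure gives the Shapley value. Beta distributions with parameters at least $1$ give Beta Shapley values, and point masses in $(0,1)$ give weighted Banzhaf values. We call a randomized algorithm *$(\epsilon,\delta)$-accurate* if $\mathbb P(\|\hat\phi-\phi\|_2\ge\epsilon)\le\delta$ whenever $\|U\|_\infty\le C$.

Wang and Jia (2023) achieved this accuracy for the Banzhaf value with $O(\frac n{\epsilon^2}\log\frac n\delta)$ queries. The OFA algorithm of Li and Yu (2024) gives that bound for all the families above, using $\Theta(n^2)$ space. Chen et al. (2025) obtained $O(\frac n{\epsilon^2\delta})$ for the Shapley value in linear space. Our starting point is the theorem of Li, Yu and Low (2026): their unbiased estimator, and its adaptive version Adalina, store $\Theta(n)$ real numbers and use

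$$
O\!\left(\frac{nD^*C^2}{\epsilon^2}\log\frac2\delta\right)\text{ queries, where}\quad D^*=\left(\sum_{s=1}^{n-1}\sqrt{n\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big)}\right)^2\tag{2}
$$

and $m_s=\binom{n-1}{s-1}p_s$. For the families above, $D^*\in O(1)$ (Li and Yu, 2024, Proposition 4).

Subsequent work optimizes the leading term of the mean squared error (Liu et al., 2026) and determines the cost of exact values for games of low interaction order (Uribarri and Matakos, 2026). We know of no work that lowers the space needed for (2). This leads to our first question:

> *Can the query complexity (2) be attained in sublinear space?*

Running the estimator of Li et al. on $b$ players at a time saves space, but their analysis then multiplies (2) by $n/b$. The lower bounds of Wang and Jia (2023) and of Uribarri and Matakos (2026) do not say whether such a loss is necessary, because they do not involve memory. Hence our second question:

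> *How many queries are needed when only $M$ bits of memory are available?*

**Measuring space.** An algorithm uses $M$ bits if everything it carries from one query to the next fits in $M$ bits. We follow the usual conventions for sublinear space. A subset is passed to the oracle one membership bit at a time. Estimates are printed as pairs $(i,\hat\phi_i)$ on a write-only stream, once per player. Neither is charged as memory. We call an algorithm *resident* if its final state holds the whole estimate, as Adalina's does.

Our algorithms may draw from restrictions of $\mu$ and toss biased coins, and they pay for every random choice that they reuse. Our lower bounds hold even if the algorithm has a free clock and an unlimited read-only random string.

**Our theoretical contributions.** The table summarizes our answers for $C=1$, small $\epsilon$ and the families above. Throughout, $L=\lceil\log\frac2\delta\rceil$.

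| Result | Queries | Space |
|---|---|---|
| Li et al. (2026) | $O(nL/\epsilon^2)$ | $\Theta(n)$ words |
| Theorem 5, any $b\in[n]$ | $O\big(\frac n{\epsilon^2}(\frac nb+L)\big)$ | $O(b\log\frac L\epsilon+\log n)$ bits |
| Corollary 6 | $O(nL/\epsilon^2)$ | $O(\lceil\frac nL\rceil\log\frac L\epsilon+\log n)$ bits |
| Theorem 8, $\delta=\frac13$ | $O\big(\frac{n^2}{\epsilon^2M}\big)$ | $M$ bits, $\log^2n\lesssim M\le\epsilon^2n$ |
| Theorem 9, all algorithms | $\Omega\big(\frac n{\epsilon^2}(1+\frac n{M+\log n})\big)$ | $M$ bits |

In Theorem 5, the number of blocks $n/b$ is added to $L$ instead of multiplying it, and the number of bits per stored coordinate does not grow with $n$.

**Our algorithmic contributions.** Both algorithms are built from *Hadamard sweeps*. A sweep splits a block of players into random groups and runs a randomly signed Hadamard design on each group. After weighting, its result is unbiased and always has norm $O(C\sqrt{D^*})$. The second algorithm adds a noisy Walsh–Hadamard transform that keeps $O(1)$ bits per coordinate and recovers the leading digits from new queries.

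## 2 A Blockwise Concentration Inequality

The inequality used by Li et al. multiplies the total variance by $\log\frac1\delta$. When disjoint blocks of coordinates are estimated independently, the two quantities can be separated. Bounds of this form are known from Talagrand's (1996) inequality. Appendix A gives a short direct proof, along with all other proofs.

**Theorem 1.** *Let $\{X_{k,r}\}_{k\in[N],r\in[R]}$ be independent zero-mean random vectors with $\|X_{k,r}\|_2\le a$ and $\sum_k\mathbb E\|X_{k,r}\|_2^2\le v$ for every $r$. With probability at least $1-e^{-L}$,*

$$
\sum_{k=1}^N\Big\|\frac1R\sum_{r=1}^RX_{k,r}\Big\|_2^2<\frac{4v+16a^2L}{R}.
$$

To benefit from this bound we need summands whose norm does not grow with the dimension. The single-query summands of Li et al. can have norm $C\sqrt{nD^*}$, so we construct different ones.

## 3 Our Framework of Hadamard Sweeps

In all constructions and proofs we rescale so that $C=1$. Every answer $U(S)$ is immediately replaced by a random sign with mean $U(S)$.

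Let $\mathbb E_t$ denote expectation over a subset $S$ that contains each player independently with probability $t$. As in Owen (1972), Eq. (1) reads

$$
\phi_i=\int\mathbb E_t[U(S\cup\{i\})-U(S\setminus\{i\})]\,\mathrm d\mu(t).
$$

For $0<t<1$ and $I\subseteq[n]$, let $\hat U_t(I)$ be the coefficient of $U$ on $\prod_{i\in I}\frac{\mathbf 1[i\in S]-t}{\sqrt{t(1-t)}}$. These products form an orthonormal basis under $\mathbb E_t$, so $\sum_I\hat U_t(I)^2\le1$.

**Levels.** Put $\tau(t)=\min\{t,1-t\}$. The *level* $q(t)$ is the least $q\in\{1,2,4,\dots\}$ with $2q\tau(t)\ge1$, provided that this number exists and is below $n$. Otherwise $q(t)=n$. In all cases,

$$
q(t)\le n\quad\text{and}\quad q(t)\tau(t)\le1.\tag{3}
$$

Let $\alpha_q$ be the $\mu$-mass of level $q$, and ignore levels of mass zero. Let $\mu_q$ be $\mu$ conditioned on level $q$, and let $\phi^{(q)}$ be its semi-value. Then $\phi=\sum_q\alpha_q\phi^{(q)}$.

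**Lemma 2.** *The quantity $\Lambda=\sum_q\alpha_q\sqrt q$ satisfies $1\le\Lambda^2\le4D^*$.*

**Sweeps.** A sweep takes an ordered block $B\subseteq[n]$, a level $q$ and a number of repetitions $J$.

1. If $q<n$, give the players in $B$ independent uniform labels $h(i)\in[q]$. If $q=n$, put $h(i)=i$. A *group* is a nonempty set of the form $h^{-1}(c)$. Also draw independent uniform signs $\sigma_i$ for $i\in B$.
2. For a group $A$, let $P=P_A$ be the least power of two exceeding $|A|$. Let $H$ be the Sylvester–Hadamard matrix of order $P$, indexed from $0$, so that column $0$ is constant. Assign columns $1,\dots,|A|$ to the members of $A$ in order, and write $H_{ji}$ for row $j$ of the column of player $i$.
3. For each row $j$, define a random subset $S_{A,j}$ as follows. Draw $t\sim\mu_q$. Include $i\in A$ exactly when $\sigma_iH_{ji}=1$. Independently, include each player outside $B$ with probability $t$ and each player in $B\setminus A$ with probability $t'$. Here $t'=\frac{2qt-1}{2q-2}\in[0,1]$ if $1<q<n$, and $t'=t$ otherwise.
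4. Let $g_{A,j}=\mathbb E[U(S_{A,j})\mid h,\sigma]$. Let $\hat g_{A,j}$ be the average of the rounded answers to $J$ fresh draws of $S_{A,j}$.

The result $Y\in\mathbb R^B$, its noiseless version $y$ and the *energy* $\mathcal E(B)$ are defined, for $i\in A$, by

$$
Y_i=\frac{2\sigma_i}{P_A}\sum_jH_{ji}\hat g_{A,j},\qquad y_i=\frac{2\sigma_i}{P_A}\sum_jH_{ji}g_{A,j},\qquad\mathcal E(B)=\sum_A\frac4{P_A}\sum_j(\hat g_{A,j}-\hat g_{A,0})^2.
$$

**Theorem 3.** *A sweep makes at most $2|B|J$ queries and has the following properties.*

1. *$\mathbb E[Y]=\phi^{(q)}_B$, the restriction of $\phi^{(q)}$ to $B$. Moreover, $\|Y\|_2^2\le4q$ and $\|Y\|_2^2\le\mathcal E(B)\le16q$ always hold.*
2. *If $B_1,\dots,B_N$ partition $[n]$, then $\sum_k\mathbb E[\mathcal E(B_k)]\le16q(1+N/J)$.*
3. *If $q<n$, then $\mathbb E\|y-\phi_B^{(q)}\|_2^2\le4q\int\sum_{I\subseteq B,\,|I|\ge2}\hat U_t(I)^2\,\mathrm d\mu_q(t)$.*

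*Remark.* Estimating main effects with Hadamard matrices goes back to Plackett and Burman (1946). Zhou et al. (2026) and Uribarri and Matakos (2026) use two-level designs in Shapley rules that are exact on games of low order. Writing a biased product measure as a mixture of uniform subcubes is also a standard device. Here the random groups realize that mixture for all players of a block at once, which makes the sweep unbiased for every $U$ and $\mu$.

## 4 Our Small-Space Randomized Algorithms

### 4.1 An Algorithm for Every Semi-Value

We store vectors with a precision relative to their norm. The next lemma is a deterministic, online variant of the quantization and coding used by Alistarh et al. (2017).

**Lemma 4.** *Let $0<\eta\le\frac12$. Suppose the entries of $x\in\mathbb Z^k$ are bounded by $X\ge2$ in absolute value and arrive one at a time, in any order. With $O(k\log\frac1\eta+\log(kX))$ bits, one can form and store $\tilde x\in\mathbb Z^k$ such that $\|\tilde x\|_2\le\|x\|_2$ and $\|\tilde x-x\|_2\le\eta\|x\|_2$.*

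We call this operation *buffering* $x$.

> **Algorithm 1 (Buffered sweeps).** Input: $b\in[n]$, $\epsilon$, $\delta$.
>
> Set $N=\lceil n/b\rceil$, $J=\lceil N/L\rceil$, $R=\lceil1536\Lambda^2L/\epsilon^2\rceil$, $\eta=R^{-2}$ and $\Delta=\epsilon/(4\sqrt n)$. Split $[n]$ into $N$ consecutive blocks of size at most $b$.
>
> For each block in turn, start from a zero accumulator and perform $R$ rounds:
> 1. Draw a level $q$ with probability $\alpha_q\sqrt q/\Lambda$, and run a sweep one group at a time.
> 2. For each group $A$, buffer the integers $J(\hat g_{A,j}-\hat g_{A,0})$. Use the buffered values in their place to evaluate $\frac\Lambda{\Delta\sqrt q}Y_i$ for $i\in A$. Truncate these numbers toward zero to integers and pass them to an increment buffer for the block.
> 3. After the last group, replace the accumulator by the buffered sum of the accumulator and the increment.
>
> Print $\Delta/R$ times the accumulator and discard it.

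**Theorem 5.** *For every semi-value, $b\in[n]$, $0<\epsilon\le2C$ and $0<\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-accurate. It uses*

$$
O\!\left(\frac{nD^*C^2}{\epsilon^2}\Big(\frac nb+L\Big)\right)\text{ queries}\qquad\text{and}\qquad O\!\left(b\log\Big(2+\frac{D^*LC}{\epsilon}\Big)+\log n\right)\text{ bits},
$$

*with absolute implied constants. Its queries are non-adaptive, and it is resident when $b=n$.*

Choosing $b=\lceil n/L\rceil$ answers our first question.

**Corollary 6.** *For every semi-value, the query complexity (2) is attained with $O(\lceil\frac nL\rceil\log(2+D^*LC/\epsilon)+\log n)$ bits.*

For example, let $D^*$ and $C/\epsilon$ be constant. The space is $O(n)$ bits for $\delta=\frac13$, $O(n\log\log n/\log n)$ bits for $\delta=1/n$, and $O(\sqrt n\log n)$ bits for $\delta=e^{-\sqrt n}$. With words of logarithmic length, Adalina uses $\Theta(n\log n)$ bits in each case.

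### 4.2 A Constant Number of Bits per Coordinate

Algorithm 1 spends about $\log\frac1\epsilon$ bits on each coordinate of a block. This can be avoided because the leading digits of an estimate cost far fewer queries than its last digit. We keep only a residue, and recover the rest from a new rough estimate when it is needed.

Decoding a residue from side information is the idea of Wyner and Ziv (1976), used for distributed mean estimation by Mayekar et al. (2021). We apply it at every stage of the fast Walsh–Hadamard transform.

**Lemma 7.** *Let $P$ be a power of two, $g\in[-1,1]^P$ and $J\ge1$ an integer. Suppose that, for any $j$, we can sample a fresh random sign with mean $g_j$. From at most $5PJ$ samples one can produce, in order, the entries of a vector $\hat x$ with*

$$
\mathbb E\|\hat x-Hg/P\|_2^2=O(1/J).
$$

*The procedure uses $O(P+\log J)$ bits while running, and $O(P)$ bits while paused between two entries.*

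Our second algorithm forms the blocks by pairwise independent hashing. By Theorem 3(3), one sweep per block and level is then accurate enough, so no accumulator is needed. We assume that

$$
\mu(\{t:\tau(t)\le x\})\le Kx\quad\text{for all }x>0.\tag{4}
$$

For a suitable constant $K$, this holds for the Shapley value, Beta Shapley values and weighted Banzhaf values.

> **Algorithm 2 (Residue sweeps).** Input: $M$, $\epsilon$ and a small constant $\gamma=\gamma(K)\in(0,1)$.
>
> Set $b=\lfloor\gamma M\rfloor$, $Q=1/(\gamma\epsilon^2)$ and $J=nQ/b$. For each level $q\le Q$, set $b_q=\lceil bq^{-1/4}\rceil$ and $J_q=\lceil Jq^{-1/4}\rceil$.
>
> Take a prime $n'\in[n,2n]$ and a uniformly random invertible affine map $\iota$ modulo $n'$, with values in $\{0,\dots,n'-1\}$. At level $q$, players with the same value of $\lfloor\iota(i)/b_q\rfloor$ form a block, ordered by $\iota$.
>
> Visit the players $i$ in increasing order of $\iota(i)$:
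> 1. At each level $q\le Q$ where $i$ starts a new block, discard the old block, then draw and store labels and signs for the new one. Attach to each group $A$ a copy of Lemma 7 for $(g_{A,j})_j$ with parameter $J_q$.
> 2. At each level $q\le Q$, advance the copy for the group of $i$ to the column of $i$. Call the resulting entry $\hat x^{(q)}$, and let $\sigma_i^{(q)}$ be the sign of $i$ at that level.
> 3. Print $\hat\phi_i=\sum_{q\le Q}2\alpha_q\sigma_i^{(q)}\hat x^{(q)}$.

**Theorem 8.** *Assume (4). There are constants $c_1,c_2$, depending only on $K$, with the following property. If $\epsilon\le C$ and $c_1\log^2n\le M\le n\epsilon^2/C^2$, then Algorithm 2 uses at most $M$ bits and*

$$
c_2\,\frac{n^2C^2}{\epsilon^2M}\ \text{ queries},
$$

*and $\mathbb E\|\hat\phi-\phi\|_2^2\le\epsilon^2/3$. In particular, it is $(\epsilon,\frac13)$-accurate.*

## 5 Our Lower Bounds on Queries and Space

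**Theorem 9.** *Suppose $\mu((0,1))>0$. There are constants $c>0$ and $n_0$, depending only on $\mu$, with the following property. If $n\ge n_0$ and $2^{-cn}\le\epsilon/C\le c$, then every $(\epsilon,\frac13)$-accurate algorithm with at most $T$ queries and $M$ bits satisfies*

$$
T\ge c\,\frac{nC^2}{\epsilon^2}\left(1+\frac n{M+\log n}\right).
$$

Some lower limit on $\epsilon$ is unavoidable, since $2^n$ queries determine $U$. The main content is the term that involves $M$.

The proof uses the method of Borodin and Cook (1982), which cuts the computation into short stretches. The method requires that a short stretch print $k$ accurate values with probability exponentially small in $k$. We obtain this from a bound on the posterior density that holds for every transcript. The bound therefore covers adaptive queries, repeated queries and an adaptive order of output.

For resident algorithms, a volume argument gives a further bound.

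**Proposition 10.** *For every semi-value, a resident $(\epsilon,\frac13)$-accurate algorithm needs at least $\lfloor n/2\rfloor\log_2\frac C{5\epsilon}-1$ bits, however many queries it makes.*

Combining these bounds with Section 4 answers our second question.

**Corollary 11.** *Fix $\mu$ with $D^*\in O(1)$ and $\mu((0,1))>0$, and let $n$ and $\epsilon$ be as in Theorem 9.*

1. *Under the conditions of Theorem 8, the least number of queries of an $(\epsilon,\frac13)$-accurate algorithm with $M$ bits is $\Theta(\frac{n^2C^2}{\epsilon^2M})$.*
2. *For $\delta\le\frac13$, every $(\epsilon,\delta)$-accurate algorithm with query complexity (2) has $M+\log n=\Omega(n/L)$. Thus Corollary 6 is optimal up to its logarithmic terms.*
3. *For $\delta=\frac13$ and $b=n$, Algorithm 1 uses $O(nC^2/\epsilon^2)$ queries and $O(n\log\frac C\epsilon)$ bits. Among resident algorithms, both are optimal up to constant factors.*

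## 6 Conclusion

The query complexity of Li, Yu and Low is attainable with about $n/\log\frac1\delta$ bits, and this is necessary up to logarithmic terms. For the commonly used semi-values at constant confidence, the optimal product of queries and bits is $\Theta(n^2C^2/\epsilon^2)$ in the range of Theorem 8.

Outside that range, a factor of $\log\frac C\epsilon$ remains between our bounds for algorithms that are not resident. Our guarantees are worst-case, and their constants are larger than Adalina's. We do not address Adalina's utility-dependent bound on the mean squared error.

## References

- Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.
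- Chen, T. et al. A unified framework for provably efficient algorithms to estimate Shapley values. *NeurIPS*, 2025.
- Dubey, P., Neyman, A., and Weber, R. J. Value theory without efficiency. *Mathematics of Operations Research*, 1981.
- Li, W. and Yu, Y. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.
- Li, W., Yu, Y., and Low, B. K. H. Adalina: Adaptive linear approximation for the Shapley value and beyond. *ICML*, 2026. arXiv:2604.08438.
- Liu, Z., Lee, K., Zhang, Y., and Tang, W. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
- Mayekar, P., Suresh, A. T., and Tyagi, H. Wyner-Ziv estimators: Efficient distributed mean estimation with side-information. *AISTATS*, 2021.
- Owen, G. Multilinear extensions of games. *Management Science*, 1972.
- Plackett, R. L. and Burman, J. P. The design of optimum multifactorial experiments. *Biometrika*, 1946.
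- Talagrand, M. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 1996.
- Uribarri, G. and Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- Wang, J. T. and Jia, R. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.
- Wyner, A. D. and Ziv, J. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.
- Zhou, Z., Mee, R., Hamers, H., and Zheng, W. Fast approximation of Shapley values through fractional factorial designs. 2026.

## Appendix A: Proofs

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

### Proof of Theorem 1

Rescale so that $a=1$. Fix $k$, and let $\Sigma_r=X_{k,1}+\dots+X_{k,r}$. Then

$$
\|\Sigma_r\|^2=\|\Sigma_{r-1}\|^2+2\langle\Sigma_{r-1},X_{k,r}\rangle+\|X_{k,r}\|^2.
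$$

Let $0<s\le\frac12$. For fixed $x$, Hoeffding's lemma gives $\mathbb Ee^{4s\langle x,X_{k,r}\rangle}\le e^{8s^2\|x\|^2}$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $\mathbb Ee^{2s\|X_{k,r}\|^2}\le e^{4s\mathbb E\|X_{k,r}\|^2}$. By the Cauchy–Schwarz inequality, conditionally on $\Sigma_{r-1}$,

$$
\mathbb Ee^{s\|\Sigma_r\|^2}\le e^{2s\mathbb E\|X_{k,r}\|^2}\;\mathbb Ee^{(s+4s^2)\|\Sigma_{r-1}\|^2}.
$$

Apply this for $r=R,\dots,1$, starting from $s=\frac1{16R}$. While $s\le\frac1{8R}$, each step raises $s$ by at most $\frac1{16R^2}$, so $s\le\frac1{8R}$ throughout. Hence

$$
\mathbb E\exp\Big(\frac{\|\Sigma_R\|^2}{16R}\Big)\le\exp\Big(\frac1{4R}\sum_r\mathbb E\|X_{k,r}\|^2\Big).
$$

The product of these bounds over $k$ is at most $e^{v/4}$. Independence and Markov's inequality finish the proof. ∎

### Proof of Lemma 2

Clearly $\Lambda\ge1$. Using $\sqrt{x^2+y^2}\ge(x+y)/\sqrt2$ in (2) and shifting the index of the second term,

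$$
\sqrt{2D^*}\ge\sum_{s=1}^{n-1}m_s\sqrt{\frac ns}+\sum_{s=2}^nm_s\sqrt{\frac n{n+1-s}}\ge\sum_{s=1}^nm_s\sqrt{\frac n{\min\{s,n+1-s\}}}.
$$

The weights $m_s$ are the law of $s=1+\mathrm{Bin}(n-1,t)$ with $t\sim\mu$. Given $t$, the minimum has mean at most $1+n\tau(t)$, which is at most $2n/q(t)$ by (3). By Jensen's inequality, the last sum is at least $\int\sqrt{q(t)/2}\,\mathrm d\mu=\Lambda/\sqrt2$. ∎

### Proof of Theorem 3

The query count follows from $P_A\le2|A|$. The columns of $H$ are orthogonal, so for every $x\in\mathbb R^P$,

$$
\sum_{i\in A}\Big(\frac{2\sigma_i}P\sum_jH_{ji}x_j\Big)^2\le\frac4P\sum_jx_j^2.\tag{5}
$$

Column $0$ is not assigned to a player, so the left side is unchanged if a constant is added to all $x_j$.

*Part 1.* There are at most $q$ groups, and $|\hat g_{A,j}|\le1$. The norm bounds therefore follow from (5) and the definition of $\mathcal E$.

Given $h$, the vector $(\sigma_iH_{ji})_{i\in A}$ is uniform for each $j$. Thus $\mathbb E[2\sigma_iH_{ji}\hat g_{A,j}\mid h]$ is the expected marginal contribution of $i$ when the other players of $A$, $B\setminus A$ and $[n]\setminus B$ are present with probabilities $\frac12$, $t'$ and $t$, respectively.

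For $q=n$ we have $A=\{i\}$ and $t'=t$, so this equals $\phi_i^{(q)}$. For $q<n$, average over the labels of the other players. Given $t$, each player of $B\setminus\{i\}$ is then present independently with probability

$$
\frac1{2q}+\Big(1-\frac1q\Big)t'=t,\tag{6}
$$

and we again obtain $\phi_i^{(q)}$.

*A second-moment bound.* Let $q<n$. For functions $W^t\colon2^B\to\mathbb R$, put $w_{A,j}=\mathbb E[W^t(S_{A,j}\cap B)\mid h,\sigma]$, where $t$ is the value drawn for $S_{A,j}$. We claim that

$$
\max\Big\{\mathbb E\sum_A\frac1{P_A}\sum_jw_{A,j}^2,\ \ \mathbb E\sum_Aw_{A,0}^2\Big\}\le q\int\mathbb E_t[W^t(S\cap B)^2]\,\mathrm d\mu_q(t).\tag{7}
$$

For $c\in[q]$, let $S^c\subseteq B$ contain the players labeled $c$ with probability $\frac12$ and the others with probability $t'$, independently. If $A=h^{-1}(c)$ is nonempty, Jensen's inequality and the uniformity of the signs give $\mathbb E[w_{A,j}^2\mid h]\le\mathbb E[W^t(S^c)^2\mid h]$ for every $j$. Sum over all $c\in[q]$, including unused labels on the right, and average over $h$. By (6), given $t$, each $S^c$ is distributed as $S\cap B$ under $\mathbb E_t$. This proves (7).

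Let $G^t(S')=\mathbb E_t[U(S)\mid S\cap B=S']$. Its expansion consists of the terms of $U$ with $I\subseteq B$. The choice $W^t=G^t$ gives $w_{A,j}=g_{A,j}$.

*Part 2.* For $q=n$, each player is a group and contributes at most $16$, so the claim holds.

For $q<n$, let $\bar u=\int\mathbb E_t[U]\,\mathrm d\mu_q$ and $v_B=\int\sum_{\emptyset\ne I\subseteq B}\hat U_t(I)^2\,\mathrm d\mu_q$. We have

$$
(\hat g_{A,j}-\hat g_{A,0})^2\le2(\hat g_{A,j}-\bar u)^2+2(\hat g_{A,0}-\bar u)^2,
$$

$$
\mathbb E[(\hat g_{A,j}-\bar u)^2\mid h,\sigma]\le(g_{A,j}-\bar u)^2+1/J.
$$

Applying (7) to $W^t=G^t-\mathbb E_t[U]$ gives $\mathbb E[\mathcal E(B)]\le16q(v_B+1/J)$. A nonempty set $I$ lies in at most one block, so $\sum_kv_{B_k}\le1$.

*Part 3.* Let $V^t$ be the part of $G^t$ with $|I|\le1$. It has the form $V^t(S')=v_0^t+\sum_{i\in S'}v_i^t$ with $v_i^t=\mathbb E_t[U(S\cup\{i\})-U(S\setminus\{i\})]$. Therefore

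$$
\mathbb E[V^t(S_{A,j}\cap B)\mid h,\sigma]=c_A+\frac12\sum_{i\in A}\sigma_iH_{ji}\phi_i^{(q)},
$$

where $c_A$ does not depend on $j$. With $W^t=G^t-V^t$, orthogonality gives $y_i-\phi_i^{(q)}=\frac{2\sigma_i}P\sum_jH_{ji}w_{A,j}$. Now apply (5) and (7). ∎

### Proof of Lemma 4

Keep the exact sum of squares $\rho^2$ of the entries seen so far, and treat unseen entries as zero. Let $u$ be the largest power of two not exceeding $\max\{1,\eta\rho/\sqrt k\}$. Keep each entry truncated toward zero to a multiple $a_iu$.

The value of $u$ never decreases. Truncating successively to these nested grids is the same as truncating once to the last grid. The final error is zero if $u=1$, and at most $u\sqrt k\le\eta\rho$ otherwise. Truncation does not increase the norm.

At all times $u>\eta\rho/(2\sqrt k)$, so $\sum_ia_i^2\le4k/\eta^2$. A prefix code stores $a_i$ in $O(1+\log(1+a_i^2))$ bits, which sums to $O(k\log\frac1\eta)$ by concavity. The value $\rho^2$ and the incoming entry take $O(\log(kX))$ bits. ∎

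### Proof of Theorem 5

*Sampling error.* For block $k$ and round $r$, let $Z_{k,r}=\frac\Lambda{\sqrt q}Y$ and $\zeta_{k,r}=\Lambda\sqrt{\mathcal E(B_k)/q}$, both computed without buffering. These pairs are independent over $(k,r)$. Since $1+N/J\le2L$, Theorem 3 gives

$$
\mathbb EZ_{k,r}=\phi_{B_k},\qquad\|Z_{k,r}\|\le2\Lambda,\qquad\|Z_{k,r}\|\le\zeta_{k,r}\le4\Lambda,\qquad\sum_k\mathbb E\zeta_{k,r}^2\le32\Lambda^2L.
$$

Apply Theorem 1 to $Z_{k,r}-\phi_{B_k}$ with $a=4\Lambda$ and $v=32\Lambda^2L$. With probability at least $1-e^{-L}$, the averages $\frac1R\sum_rZ_{k,r}$ have total squared error less than $384\Lambda^2L/R\le\epsilon^2/4$.

*Rounding error.* We measure increments and accumulators after multiplying them by $\Delta$. Round $r$ of block $k$ introduces four errors.

- The group buffers change $Z_{k,r}$ by at most $\eta\zeta_{k,r}$ and leave a vector of norm at most $\zeta_{k,r}$, by (5) and Lemma 4.
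- Truncation to integers adds at most $\Delta\sqrt{|B_k|}$ and does not increase the norm.
- The increment buffer adds at most $\eta\zeta_{k,r}$ and does not increase the norm.
- Buffering the new accumulator adds at most $\eta\sum_{l\le r}\zeta_{k,l}$.

After summing over $r$ and dividing by $R$, the error in block $k$ is at most $3\eta\sum_r\zeta_{k,r}+\Delta\sqrt{|B_k|}$. The total rounding error thus has norm at most

$$
3\eta\Big(R\sum_{k,r}\zeta_{k,r}^2\Big)^{1/2}+\frac\epsilon4.\tag{8}
$$

The independent variables $\zeta_{k,r}^2/(16\Lambda^2)$ lie in $[0,1]$, and their means sum to at most $2LR$. By $e^u\le1+2u$ and Markov's inequality, their sum is at most $4LR+L\le5LR$ with probability at least $1-e^{-L}$. On that event, the first term of (8) is at most $27\Lambda\sqrt L/R\le\epsilon/4$.

Both events hold with probability at least $1-2e^{-L}\ge1-\delta$, and then $\|\hat\phi-\phi\|<\epsilon$.

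*Queries.* There are at most $2nJR=O(n\Lambda^2(N+L)/\epsilon^2)$ queries, and Lemma 2 gives the stated bound. No query depends on an earlier answer.

*Space.* The labels need not be stored. For $q<n$, generate the groups in the order $c=1,\dots,q$, putting each unassigned player into group $c$ with probability $1/(q-c+1)$. This produces independent uniform labels. The unassigned players, the current group and the signs take $O(b)$ bits. Players outside the current group are sampled while the query is being written.

At any time there are $O(1)$ buffers, each of length at most $2b$. All counters and buffer entries are bounded by a polynomial in $nR$. By Lemma 4 the space is $O(b\log R+\log n)$. By Lemma 2, $\log R=O(\log(2+D^*L/\epsilon))$. ∎

### Proof of Lemma 7

*The transform.* Consider a binary tree whose root holds $\sqrt J\,g$. If a node holds a vector with halves $(v',v'')$, its children hold $(v'+v'')/\sqrt2$ and $(v'-v'')/\sqrt2$. The map from the $P$ entries at one depth to those at the next is orthogonal. By the Sylvester recursion, the leaves, from left to right, are the entries of $\sqrt{J/P}\,Hg$.

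*Hints.* An entry $v$ at depth $k$ equals $\sqrt{J2^k}$ times an average of $2^k$ signed entries of $g$. We define a *hint* for $v$ as follows. If $2^k\le J$, draw $N_k=\lceil J/2^k\rceil$ of these signed entries independently and uniformly, sample each once, and multiply the average by $\sqrt{J2^k}$. If $2^k>J$, the hint is $0$. The error $z$ of a hint satisfies

$$
\|z\|_{L^2}\le2^k\quad\text{and}\quad\|z^2\|_{L^2}\le2\cdot4^k.\tag{9}
$$

In the first case, this holds because the centered average of $N_k$ i.i.d. signs has second moment at most $1/N_k$ and fourth moment at most $4/N_k^2$. In the second case, $|z|=|v|\le\sqrt{J2^k}\le2^k$.

*The procedure.* For each entry $v$ at depth $k$ we form an approximation $\hat v\in2^{-k}\mathbb Z$, but keep only its residue modulo $8^{k+1}$. This takes $4k+3$ bits. At the root, $\hat v$ is a hint rounded to the nearest integer.

To *decode* an entry, draw a fresh hint and return a member $\tilde v$ of the stored residue class that is closest to the hint.

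Traverse the tree depth first. At an internal node, decode one pair of entries at a time, apply the two butterfly formulas, round to the grid of the next depth, and store the residues for both children. At a leaf, decode and output $\tilde v/\sqrt{JP}$.

*Resources.* At most two nodes of each depth are stored. They take $\sum_k2(4k+3)P2^{-k}=O(P)$ bits. The position in the tree takes $O(\log P)$ bits, and decoding needs $O(\log(2PJ))$ temporary bits. Each entry is decoded once, so the number of samples is at most $PJ+P\sum_{2^k\le J}2J2^{-k}\le5PJ$.

*Error.* Let $e=\hat v-v$, and let $z$ be the error of the fresh hint, which is independent of $e$. Since $\tilde v$ is at least as close to the hint as $\hat v$ is, we have $|\tilde v-v|\le|e|+2|z|$. Moreover, $\tilde v\ne\hat v$ is possible only if $|e|+|z|\ge8^{k+1}/2$. In all cases, therefore,

$$
|\tilde v-v|\le|e|+\frac{4|z|(|e|+|z|)}{8^{k+1}}.
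$$

By independence and (9), $\|\tilde v-v\|_{L^2}\le(1+2^{-k})\|e\|_{L^2}+2^{-k}$.

Let $\rho_k^2$ be the average of $\mathbb Ee^2$ over the $P$ entries at depth $k$. Then $\rho_0\le\frac32$. The butterflies are orthogonal and rounding adds at most $2^{-k-2}$, so Minkowski's inequality gives

$$
\rho_{k+1}+2\le(1+2^{-k})(\rho_k+2).
$$

Thus $\rho_k$ is bounded by an absolute constant, and so is the root mean square error of the decoded leaves. Dividing the $P$ leaves by $\sqrt{JP}$ gives total mean squared error $O(1/J)$. ∎

### Proof of Theorem 8

All implied constants in this proof are absolute. We choose $\gamma$ first, and then $c_1$ large in terms of $\gamma$. Then $1\le\gamma M/2\le b\le n$ and $Q\le n/(\gamma M)<n$. In particular, all levels used are powers of two below $n$, and $J\le n^2$. By (3) and (4), $\alpha_q\le K/q$.

*Error of the noiseless sweeps.* For $i\ne i'$, the pair $(\iota(i),\iota(i'))$ is uniform over pairs of distinct residues. Hence a set $I$ with $|I|\ge2$ lies within one block of level $q$ with probability at most $(b_q-1)/(n'-1)\le b/n$. Summing Theorem 3(3) over the blocks and averaging over $\iota$, the vectors $y$ of level $q$ have total mean squared error at most

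$$
4qb/n\le4q\gamma\epsilon^2.
$$

*Error of the transforms.* Level $q$ has at most $3n/b_q$ blocks, and hence at most $3nq^{5/4}/b$ groups. Since $H$ is symmetric, $y_i$ is $2\sigma_i$ times the entry of $Hg/P$ assigned to $i$. Condition on $\iota$, the labels and the signs, and apply Lemma 7 to every group. The total mean squared error in computing $y$ is

$$
O\!\left(\frac{nq^{5/4}}{bJ_q}\right)=O(q^{3/2}\gamma\epsilon^2).
$$

*Total error.* Theorem 3(1) with $B=[n]$ gives $\|\phi^{(q)}\|\le2\sqrt q$, which bounds the omitted levels. Every level other than $n$ is a power of two. By Minkowski's inequality,

$$
\big(\mathbb E\|\hat\phi-\phi\|^2\big)^{1/2}\le\sum_{q\le Q}\frac Kq\,O(q^{3/4}\sqrt\gamma\,\epsilon)+\sum_{q>Q}\frac{2K}{\sqrt q}=O(K\sqrt\gamma\,\epsilon).
$$

This is at most $\epsilon/\sqrt3$ for small $\gamma$.

*Queries.* Level $q$ makes at most $10nJ_q$ queries. The number of levels used is $O(Q)$, and $Q\le J$. The total is therefore $O(nJ)=O(n^2/(\gamma^2\epsilon^2M))$.

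*Space.* Level $q$ stores the labels and signs of one block in $O(b_q\log(2q))$ bits. Its paused transforms take $O(b_q)$ bits in total. Its running transform and latest output take a further $O(\log n)$ bits. The map $\iota$ and the current position take $O(\log n)$ bits. Summing over the $O(\log n)$ levels gives $O(\gamma M+\log^2n)$, which is at most $M$ for small $\gamma$ and large $c_1$. ∎

### Proof of Theorem 9

*Step 1: a random utility function.* Choose $a\in(0,\frac14]$ such that $\beta=\frac12\mu([2a,1-2a])>0$. Put

$$
d=\lfloor n/2\rfloor,\qquad\kappa=36\epsilon/\beta,\qquad\lambda=\kappa/\sqrt d,\qquad T_0=\lfloor\lambda^{-2}\rfloor.
$$

We take $c$ small enough that $\kappa\le1$. Define $v(S)\in\{-1,0,1\}^d$ by $v_j(S)=\mathbf 1[2j-1\in S]-\mathbf 1[2j\in S]$. Call $S$ *central* if $an\le|S|\le(1-a)n$.

Draw $\theta\sim\mathcal N(0,I_d)$, and set

$$
F(S)=\tfrac12\,\mathbf 1[S\text{ is central}]\,\sin(\lambda\langle\theta,v(S)\rangle).
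$$

Given $\theta$, the values $U(S)$ on central sets are independent signs with means $F(S)$. On all other sets, $U(S)=0$. The function $U$ is drawn once, so a repeated query receives the same answer.

*Step 2: the semi-value reveals $\theta$.* Exchanging the two players of every pair turns $F$ into $-F$. By symmetry and linearity of (1), $\phi_{2j}(F)=-\phi_{2j-1}(F)$.

Draw $t\sim\mu$, and let $S'$ contain each player outside pair $j$ independently with probability $t$. Subtracting the two instances of (1) gives

$$
2\phi_{2j-1}(F)=\mathbb E_{S'}[F(S'\cup\{2j-1\})-F(S'\cup\{2j\})]=\sin(\lambda\theta_j)\,\mathbb E_{S'}[\chi\cos\xi].\tag{10}
$$

Here $\xi=\lambda\langle\theta,v(S')\rangle$, and $\chi$ indicates that $an\le|S'|+1\le(1-a)n$. By Chebyshev's inequality, $\omega=\mathbb E\chi\ge\beta$ for large $n$.

Given $S'$, the variable $\xi$ is a centered Gaussian of variance at most $\kappa^2$, independent of $\theta_j$. Using $|\sin x-x|\le|x|^3/6$ and $1-\cos x\le x^2/2$,

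$$
\|2\phi_{2j-1}(F)-\omega\lambda\theta_j\|_{L^2}\le\omega\lambda\Big(\frac{\sqrt{15}}6\lambda^2+\frac{\sqrt3}2\kappa^2\Big)\le2\omega\lambda\kappa^2.
$$

In (1), the absolute values of the coefficients of the values $U(S)$ sum to $2$. Since $p_s\le\binom{n-1}{s-1}^{-1}\le2^{-\min\{s-1,n-s\}}$, the coefficient of a central set is at most $2^{1-an}$ in absolute value. Conditional independence gives $\mathbb E[\phi_i(U-F)^2]\le4\cdot2^{-an}$.

Consequently, $\theta_j^U=2\phi_{2j-1}(U)/(\omega\lambda)$ satisfies

$$
\|\theta_j^U-\theta_j\|_{L^2}\le2\kappa^2+\frac{4\sqrt d\;2^{-an/2}}{\beta\kappa}.
$$

For $c\le a/4$ small enough and $n_0$ large enough, the right side is at most $\frac1{50}$. By Markov's inequality, $\|\theta^U-\theta\|\le\sqrt d/18$ with probability at least $\frac56$.

Now take an $(\epsilon,\frac13)$-accurate algorithm. Fix its random string so that it succeeds with probability at least $\frac23$ over $U$. Interpret each printed $\hat\phi_{2j-1}$, for $j\in[d]$, as a *guess* $\hat\theta_j=2\hat\phi_{2j-1}/(\omega\lambda)$. Success implies $\|\hat\theta-\theta^U\|\le2\epsilon/(\beta\lambda)=\sqrt d/18$. Therefore

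$$
\mathbb P\big(\|\hat\theta-\theta\|^2\le d/81\big)\ge\tfrac12.\tag{11}
$$

*Step 3: short computations rarely guess well.* Consider a deterministic decision tree with at most $T_0$ queries. Each leaf either gives up, or names a set $I\subseteq[d]$ of size $k$ and guesses $\hat\theta_I$. We claim that

$$
\mathbb P\big(\text{the tree guesses and }\|\hat\theta_I-\theta_I\|^2\le k/36\big)\le2^{-k}.\tag{12}
$$

Fix a guessing leaf of positive probability. Let $\mathcal S$ be the family of distinct central sets queried on its path, with answers $u_S\in\{\pm1\}$. Given this leaf and $\theta_{[d]\setminus I}$, the density of $\theta_I$ is

$$
f(\theta_I)\propto e^{-\|\theta_I\|^2/2}\prod_{S\in\mathcal S}\Big(1+\frac{u_S}2\sin(\lambda\langle\theta,v(S)\rangle)\Big).
$$

The second derivative of $x\mapsto\log(1\pm\frac12\sin x)$ is at least $-2$. Hence, everywhere,

$$
\nabla^2\log f\succeq-\Gamma,\qquad\text{where}\quad\Gamma=I_k+2\lambda^2\sum_{S\in\mathcal S}v_I(S)v_I(S)^{\mathsf T}.
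$$

Each diagonal entry of $\Gamma$ is at most $1+2\lambda^2T_0\le3$, so $\det\Gamma\le3^k$. For every $x$, Taylor's theorem gives

$$
1=\int f(x+w)\,\mathrm dw\ge f(x)\int e^{\langle\nabla\log f(x),w\rangle-w^{\mathsf T}\Gamma w/2}\,\mathrm dw\ge f(x)\,\frac{(2\pi)^{k/2}}{\sqrt{\det\Gamma}}.
$$

Thus $f\le(3/2\pi)^{k/2}$ everywhere. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. With $r^2=k/36$, the conditional probability of the event in (12) is at most $(e/12)^{k/2}\le2^{-k}$. Averaging over the conditioning proves the claim.

*Step 4: cutting the computation.* If $T\le T_0$, then (12) with $k=d$ contradicts (11). So $T>T_0$.

Cut the run into $s=\lceil T/T_0\rceil\le2T/T_0$ consecutive stretches of at most $T_0$ queries. Let $k=M+2\lceil\log_2n\rceil$, and suppose that $sk\le d/2$.

Within each stretch, divide the guesses, in the order printed, into consecutive batches of exactly $k$, with fewer than $k$ left over. At most $d/2$ guesses are left over in total, so there are at least $d/(2k)$ batches. On the event in (11), some batch has squared error at most $2k/81\le k/36$.

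Fix a stretch, a memory state at its start, and the position of a batch within the stretch. These determine a decision tree of depth at most $T_0$, which simulates the stretch from that state and returns that batch. The tree gives up if the batch is not completed with $k$ distinct indices. There are at most $d^22^M$ such trees, and the list of trees does not depend on $U$.

By (12), the probability that any of them guesses with squared error at most $k/36$ is at most $d^22^{M-k}\le\frac14$. This contradicts (11). Hence $sk>d/2$, and

$$
T>T_0\max\Big\{1,\frac d{4k}\Big\}.
$$

Since $T_0\ge d/(2\kappa^2)$, the theorem follows after decreasing $c$. ∎

### Proof of Proposition 10

Keep $d$ and $v(S)$ from the previous proof. For $\theta\in\{\pm1\}^d$, let $U_\theta(S)=\sin(\langle\theta,v(S)\rangle/\sqrt d)$. The computation in (10) gives

$$
\phi_{2j-1}(U_\theta)=\theta_j\sin(1/\sqrt d)\,\mathbb E\cos\xi,\qquad\xi=\langle\theta,v(S')\rangle/\sqrt d.
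$$

Given $t$, the entries $v_l(S')$ with $l\ne j$ are i.i.d. and symmetric, with variance at most $\frac12$. So the law of $\xi$ depends on neither $\theta$ nor $j$, and $\mathbb E\cos\xi\ge\frac34$. It follows that $(\phi_{2j-1}(U_\theta))_{j\in[d]}=\rho\,\theta$ for a common $\rho\ge1/(2\sqrt d)$.

Taking convex combinations of the $U_\theta$, every point of a cube of side $1/\sqrt d$ is the vector of these $d$ values for some $U$ with $\|U\|_\infty\le1$. Draw the point uniformly from the cube, and fix a random string with which the algorithm succeeds with probability at least $\frac23$.

A resident algorithm then has at most $2^M$ possible outputs. The balls of radius $\epsilon$ around their projections to these $d$ coordinates cover two thirds of the cube. Comparing volumes,

$$
2^M(2\pi e\,\epsilon^2/d)^{d/2}\ge\tfrac23\,d^{-d/2}.
$$

Since $\sqrt{2\pi e}<5$, we conclude that $M\ge d\log_2\frac1{5\epsilon}-1$. ∎
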